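# Fundamental Limits of Update Aware Device Scheduling for Federated Learning at the Wireless Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) over a shared wireless uplink on which the parameter server (PS) hears only the devices it schedules. For convex losses and arbitrarily many devices, we determine, up to logarithmic factors, the communication needed to reach accuracy $\varepsilon$. Let $d$ be the model dimension, $G$ the Lipschitz constant, $R$ a bound on the norm of the optimal model, and $\Gamma$ the bias in the data distribution. The minimax number of uploads is $N_0=\min\{d(\varepsilon+\Gamma)^2,G^2R^2\}/\varepsilon^2$, and the minimax number of uplink bits is $dN_0$. Both are attained by scheduling one device at a time, using the product of an update norm and an increasing function of the channel gain. The converse results allow any scheduling metric, quantizer and local computation. Policies that ignore the updates need more uploads by a factor $\max\{1,GR/(\sqrt d(\varepsilon+\Gamma))\}$, which is also tight. Deterministic policies that ignore the channel need a number of uploads linear in the number of devices whenever $\Gamma>0$.

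## I. Introduction

A wireless network can hold far more devices than its uplink can serve. In federated learning (FL) over such a network, most devices may never be heard, and the parameter server (PS) must decide which ones are worth their air time.

Amiri, Gündüz, Kulkarni and Poor [1] proposed to make this decision from both the channel gains and the norms of the local updates. In their experiments, the combination outperforms either metric alone, and the best number of scheduled devices depends on the bias in the data. Following [2], they measure this bias by the gap $\Gamma$ between the optimal global loss and the average optimal local loss. Their convergence theorem, however, treats uniformly random scheduling. It leaves open how much update awareness can save, and which policy saves the most.

Several later studies analyze particular policies. In [3], biased selection is shown to improve a convergence bound at the price of an error term proportional to $\Gamma$. In [4], [5], devices are sampled according to their update norms and then reweighted. This reduces the variance of stochastic gradient descent (SGD), but the guarantees remain polynomial in the conditioning of the problem. Rates that improve with the optimal loss are derived for smooth losses in [6], and minimax complexity under interpolation is studied in [7]. The order $dG^2R^2/\varepsilon^2$ for the bit cost of quantized SGD is established in [8].

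When $\Gamma=0$, learning is a feasibility problem, and the value of looking for violated constraints is classical [9], [10]. When $\Gamma>0$, guarantees that are nearly independent of the conditioning are known for special losses, including $\ell_p$ regression [11], [12] and sums of norms [13]. These results replace the data by a small weighted sample that approximates the loss everywhere. Such samples do not exist for general convex losses, or even for logistic regression [14].

In this paper, we solve the scheduling problem for all convex Lipschitz losses, up to logarithmic factors. Let

$$
\Delta=\varepsilon+\Gamma,\qquad N_0=\frac{\min\{d\Delta^2,G^2R^2\}}{\varepsilon^2},\qquad Q=\max\Big\{1,\frac{GR}{\sqrt d\,\Delta}\Big\}. \tag{1}
$$

For a large number $M$ of devices, we obtain the following.

| Scheduling is based on | Uploads needed |
|---|---|
| Channels and updates | $\tilde\Theta(N_0)$ |
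| Channels and past uploads only | $\tilde\Theta(QN_0)$ |
| Updates only, without randomness | at least $M\Gamma/(4GR)$ |

For comparison, the classical SGD bound is $G^2R^2/\varepsilon^2=Q^2N_0$. We also show that the minimum number of uplink bits is $\tilde\Theta(dN_0)$. Thus the cost of learning can be bounded by $\tilde O(d(1+\Gamma/\varepsilon)^2)$ uploads, with no dependence on $M$ and only logarithmic dependence on $GR$. To the best of our knowledge, neither this guarantee nor a matching converse against arbitrary scheduling metrics has appeared before.

The policy draws on the center-of-gravity method [15], probabilistic bisection [16], continuous exponential weights [17], and weighted sampling by random keys [18]. Its main ingredient is a soft cut whose expected cost at the optimum is controlled by $\Gamma$. The converse for uploads is an Assouad-type argument that also accounts for what the PS learns from silent devices. The converse for bits combines the Fisher information approach of [19] with a splitting procedure similar to [20].

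*Notation*: We write $[i]=\{1,\dots,i\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$. The letters $c,C$ denote positive absolute constants. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\ln(GR/\varepsilon)$.

## II. System Model

### A. FL System

Device $m\in[M]$ holds a loss function $F_m:\mathbb R^d\to\mathbb R$. The PS seeks to minimize

$$
F(\theta)=\frac1M\sum_{m=1}^M F_m(\theta).
$$

We denote a minimizer by $\theta^*$, and let $F^*=F(\theta^*)$ and $F_m^*=\inf F_m$.

### B. Wireless Medium

As in [1], the channel gains $h_m$ are i.i.d. $\mathcal{CN}(0,1)$ across devices and blocks, and the PS has an error-free broadcast link whose use is not charged. Let $W$ collect all channel gains and random seeds. It is independent of the losses.

A *policy* consists of a sequence of *uploads*, each with two steps.

1. Every device computes a real score from its index, its loss function, the history and $W$.
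2. The device with the highest score is scheduled, with ties going to the smallest index. The PS learns its identity and receives a message, which the device computes from the same information.

The history consists of the previous identities and messages. At the end, the PS outputs a model $\hat\theta$ based on the history and $W$. All maps are measurable. When bits are counted, each message has a length of at least one bit, determined by the history, the sender's identity and $W$.

The scores of unscheduled devices serve only to select the winner. This is how they are used in [1], and it allows selection by contention [20] without collecting $M$ reports. Scheduling the best $K$ devices amounts to $K$ uploads in which earlier winners withdraw. The model therefore includes all four policies of [1], with any number of local steps.

A policy is *update oblivious* if no score depends on the device's own loss function, other than through the history. Examples are best channel, round-robin and age-based scheduling. A policy is *deterministic* if it does not use $W$.

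## III. Quantization Scheme

Fix $\nu\in(0,1)$ and a $\nu$-net of the unit sphere with at most $(3/\nu)^d$ points. Suppose the PS has broadcast a positive definite matrix $\Sigma$. A device with update $g\ne0$ sends the index of the net point nearest to $\Sigma^{1/2}g/\|g\|_\Sigma$. The PS multiplies that point by $\Sigma^{-1/2}$ and obtains $\hat v$ with

$$
\|\hat v\|_\Sigma=1,\qquad \big\|\hat v-g/\|g\|_\Sigma\big\|_\Sigma\le\nu. \tag{2}
$$

This takes $\lceil d\log_2(3/\nu)\rceil$ bits.

## IV. Device Scheduling Policies

We present two policies with common parameters $\sigma,\zeta,\alpha,\beta,T$, specified in Section V. The PS maintains a probability density $w$ on $\mathbb R^d$, initially $\mathcal N(0,\sigma^2I)$, and an initially empty list of models.

Before each upload, the PS broadcasts the mean $\theta$ and covariance $\Sigma$ of $w$. Device $m$ computes one subgradient $g_m\in\partial F_m(\theta)$. To *update* $w$ with a quantized direction $\hat v$ means to replace it by the density proportional to

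$$
w(y)\,e^{-\phi(\langle\hat v,\,y-\theta\rangle)},\qquad \phi(x)=\alpha x+\beta x_+. \tag{3}
$$

The linear term moves the model, and the hinge term is a soft cut that shrinks the region of uncertainty. Once the list has at least $T$ entries, the PS outputs the average of the first $T$. Devices keep no state.

### A. Best Weighted Norm (BWN) Scheduling Policy

Device $m$ uses the score

$$
s_m=\frac{\|g_m\|_\Sigma}{-\ln\big(1-e^{-|h_m|^2}\big)}. \tag{4}
$$

This score increases with both the update norm and the channel gain. The winner sends its quantized direction and the integer

$$
J=\min\{\lceil M\zeta/s_m\rceil,T\}.
$$

The PS appends $J$ copies of $\theta$ to the list and updates $w$. If all scores are zero, then $J=T$ and the direction is immaterial.

### B. Best Channel (BC) Scheduling Policy

The device with the largest $|h_m|$ sends $g_m$. The PS appends one copy of $\theta$ to the list. With probability $\|g_m\|_\Sigma/\zeta$, it quantizes $g_m$ and updates $w$. The selection rule is the BC rule of [1] with $K=1$, so this policy is update oblivious.

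## V. Convergence Analysis

### A. Preliminaries

**Assumption 1.** Each $F_m$ is convex and $G$-Lipschitz.

**Assumption 2.** $F$ has a minimizer with $\|\theta^*\|\le R$.

**Assumption 3.** The data bias satisfies $F^*-\frac1M\sum_mF_m^*\le\Gamma$.

The parameters are known, with $0<\varepsilon\le GR/100$ and $0\le\Gamma\le GR$. A policy is *$\varepsilon$-accurate* if $F(\hat\theta)-F^*\le\varepsilon$ with probability at least $3/4$ whenever the assumptions hold.

Let $N^*$ be the smallest upload budget for which an $\varepsilon$-accurate policy exists for every $M$. Define $N^*_{\rm obl}$ in the same way for update oblivious policies, and $B^*$ for the total number of message bits. Budgets must hold on every run.

With $\Delta$ as in (1), we set

$$
\sigma^2=\frac{\Delta^2}{G^2}+\frac{R^2}d,\qquad \zeta=G\sigma,\qquad \alpha=\frac{\varepsilon}{3\cdot10^5\Delta},\qquad \beta=1500\alpha^2,
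$$

$$
\bar D=1+\frac d2\ln\Big(1+\frac{G^2R^2}{d\Delta^2}\Big),\qquad T=\Big\lceil\frac{\zeta\bar D}{\beta\Delta}\Big\rceil,\qquad \nu=\frac1{2T}. \tag{5}
$$

In particular, $\beta/\alpha=\varepsilon/(200\Delta)\le1$. We have not optimized the constants.

We use three standard facts.

- **(F1)** Linear images of log-concave distributions are log-concave. A real log-concave variable $Z$ with mean zero and variance one has density at most $1$, and $\Pr\{|Z|>x\}\le e^{1-x}$ [21, Section 5].
- **(F2)** A density proportional to $\mathcal N(0,\sigma^2I)$ times a log-concave function has covariance at most $\sigma^2I$ [22].
- **(F3)** The entropy inequality states that $\mathbb E_\rho f\le\mathrm{KL}(\rho\|w)+\ln\mathbb E_we^f$.

Since $\phi$ is convex, (F2) applies to every density produced by (3). Hence $\|g_m\|_\Sigma\le\zeta$ throughout.

**Lemma 1.** *If $Z$ is log-concave with mean zero and variance one, then*

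$$
\mathbb E e^{|Z|/2}\le4,\qquad \ln\mathbb Ee^{-\phi(Z)}\le-\beta/16.
$$

*Proof.* By (F1), $|Z|$ is stochastically dominated by one plus a unit exponential variable. Therefore $\mathbb Ee^{|Z|/2}\le2\sqrt e\le4$ and $\mathbb E[Z^2e^{|Z|/2}]\le26\sqrt e\le44$. The density bound gives $\mathbb E|Z|\ge1/4$, so $\mathbb EZ_+\ge1/8$.

We have $|\phi(Z)|\le2\alpha|Z|\le|Z|/2$ and $e^{-x}\le1-x+x^2e^{|x|}/2$. It follows that

$$
\mathbb Ee^{-\phi(Z)}\le1-\beta/8+88\alpha^2\le1-\beta/16.\qquad\blacksquare
$$

### B. Convergence Results

**Theorem 1.** *For every $M$, the BWN policy is $\varepsilon$-accurate when cut off after $CN_0(1+\ln Q)$ uploads. Each upload has at most $Cd\ln(GR/\varepsilon)$ bits. The BC policy is $\varepsilon$-accurate with at most $CQN_0(1+\ln Q)$ uploads.*

*Proof.* See Appendix A. $\blacksquare$

**Theorem 2.** *Even if each scheduled device uploads its entire loss function,*

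$$
N^*\ge cN_0,\qquad N^*_{\rm obl}\ge cQN_0.
$$

*Moreover, a deterministic $\varepsilon$-accurate policy for $M$ devices needs at least $M\Gamma/(4GR)$ uploads.*

*Proof.* See Appendix B. $\blacksquare$

**Theorem 3.** *The minimax number of uplink bits satisfies*

$$
\frac{c\,dN_0}{\ln^2(N_0+2)}\le B^*\le C\,dN_0(1+\ln Q)\ln\frac{GR}\varepsilon.
$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, see Appendix C. $\blacksquare$

The separation persists for the smooth and strongly convex losses considered in [1].

**Corollary 1.** *Replace Assumption 1 by the condition that each $F_m$ is $L$-smooth and $\mu$-strongly convex, with $\|\nabla F_m(\theta)\|\le G$ for $\|\theta\|\le2R$. Suppose that*

$$
\Gamma\ge800\varepsilon,\qquad L/\mu\ge d\Gamma/\varepsilon,\qquad \mu R^2\ge400\varepsilon,\qquad G\ge2LR.
$$

*Then*

$$
c\,\frac{d\Gamma^2}{\varepsilon^2}\le N^*\le C\,\frac{d\Gamma^2}{\varepsilon^2}\ln\frac{GR}\varepsilon,\qquad N^*_{\rm obl}\ge c\,\frac L\mu\cdot\frac\Gamma\varepsilon.
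$$

*Proof.* See Appendix D. $\blacksquare$

**Remark 1.** The minimax gain from update awareness is $Q$, up to a factor of order $1+\ln Q$. If $\varepsilon+\Gamma\ge GR/\sqrt d$, no scheduling metric improves on SGD by more than a constant. If $\Gamma\le\varepsilon$ and $\varepsilon\to0$, the separation is exponential. BWN then uses $O(d\ln(GR/\varepsilon))$ uploads, while every update oblivious policy needs $\Omega(\sqrt d\,GR/\varepsilon)$.

**Remark 2.** The results give a reason for combining the two metrics. The update norm finds rare devices with important information. The fading prevents a small group of atypical devices from capturing the channel. Another source of randomness could serve the second purpose, but (4) also favors strong links.

**Remark 3.** Suppose the uplink carries a fixed number $b\le d$ of bits per round. By Theorem 3, any choice of $K$, quantizer and bandwidth allocation needs $\tilde\Omega(dN_0/b)$ rounds. BWN attains this order by spreading each upload over several rounds. Thus $K=1$ is minimax optimal up to logarithmic factors for every $\Gamma$. The benefit of larger $K$ reported in [1] concerns a PS that simply averages the received updates.

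**Remark 4.** For nonnegative losses, the data bias is at most $F^*$. Given a constant-factor estimate of $F^*\in(0,GR]$, BWN finds a $(1+\eta)$-approximate minimizer from $\tilde O(d/\eta^2)$ adaptively selected subgradients, for $\eta\le1$. This is the order known for $\ell_1$ regression, now for all losses satisfying Assumptions 1 and 2.

**Remark 5.** A factor $1+\ln Q$ remains between the bounds on uploads. For $\Gamma\le\varepsilon$, it cannot be removed if devices only evaluate their losses and subgradients at the broadcast model. Indeed, identical losses already require $\Omega(d\ln Q)$ such evaluations for large $Q$ [23]. Our results concern uplink communication. They assume exact local subgradients and do not charge for computing or broadcasting $\theta$ and $\Sigma$.

## VI. Conclusions

We have characterized the uploads and bits needed for convex FL with update aware scheduling, up to logarithmic factors. A single score combining the update norm and the channel gain attains the limit, and the data bias $\Gamma$ determines how much it saves. It remains open to close the logarithmic gaps, to obtain a computationally light implementation, and to find the minimum number of rounds when many full updates fit in one round.

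## Appendix A: Proof of Theorem 1

We first describe both policies in the same way. Call the first $T$ positions of the list *steps* $n=0,\dots,T-1$. Let $w_n$ be the density in force at step $n$, with mean $\theta_n$ and covariance $\Sigma_n$. Let $I_n$ indicate that the density is updated immediately after this step. For the subgradients at $\theta_n$, define

$$
r_m=\frac{\|g_m\|_{\Sigma_n}}{M\zeta},\qquad r=\sum_mr_m\le1.
$$

Conditionally on the outcomes of the earlier steps,

$$
\Pr\{I_n=1\text{ and the update uses device }m\}=\kappa r_m, \tag{6}
$$

where $\kappa\in[1/2,1]$ does not depend on $m$.

For BC, (6) holds with $\kappa=1$. For BWN, the denominators in (4) are independent unit exponential variables. Hence the variables $M\zeta/s_m$ are independent exponentials with rates $r_m$. Their minimum is exponential with rate $r$. Its index is independent of its value and equals $m$ with probability $r_m/r$. The ceiling of the minimum is geometric with success probability $1-e^{-r}$, so memorylessness gives (6) with $\kappa=(1-e^{-r})/r$. For $r=0$, take $\kappa=1$. We may ignore the cap on $J$, since it changes neither the output nor the number of uploads.

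Let $\rho=\mathcal N(\theta^*,(\Delta/G)^2I)$, let $Y\sim\rho$, and put $D_n=\mathrm{KL}(\rho\|w_n)\ge0$. Since $d\Delta^2/G^2+\|\theta^*\|^2\le d\sigma^2$, the formula for the divergence between Gaussians gives $D_0\le\bar D-1$.

Suppose step $n$ ends with an update from device $m$, and let $v_m=g_m/\|g_m\|_{\Sigma_n}$. By (2), $\langle\hat v,y-\theta_n\rangle$ has mean zero and variance one under $w_n$. Lemma 1 bounds the normalizing constant in (3), so

$$
D_{n+1}-D_n\le\mathbb E_Y\phi(\langle\hat v,Y-\theta_n\rangle)-\beta/16.
$$

For any $e$ with $\|e\|_{\Sigma_n}=1$, (F3) and Lemma 1 give $\mathbb E_Y|\langle e,Y-\theta_n\rangle|\le2D_n+3$. Since $\phi$ is $2\alpha$-Lipschitz, replacing $\hat v$ by $v_m$ costs at most $2\alpha\nu(2D_n+3)\le\nu(D_n+1)$. Thus

$$
D_{n+1}-D_n\le\alpha\langle v_m,\theta^*-\theta_n\rangle+\beta\,\mathbb E_Y\langle v_m,Y-\theta_n\rangle_+-\frac\beta{16}+\nu(D_n+1). \tag{7}
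$$

We now average (7) using (6). The norms cancel, because $r_mv_m=g_m/(M\zeta)$. For the linear term, convexity gives

$$
\frac1M\sum_m\langle g_m,\theta^*-\theta_n\rangle\le-\big(F(\theta_n)-F^*\big)\le0.
$$

For the hinge term, convexity gives

$$
\langle g_m,\theta^*-\theta_n\rangle\le F_m(\theta^*)-F_m(\theta_n)\le F_m(\theta^*)-F_m^*.
$$

The last quantity is nonnegative, and $\mathbb E_Y|\langle g_m,Y-\theta^*\rangle|\le\Delta$. Assumption 3 therefore yields

$$
\frac1M\sum_m\mathbb E_Y\langle g_m,Y-\theta_n\rangle_+\le\Gamma+\Delta\le2\Delta.
$$

Combining these estimates, we obtain

$$
\mathbb ED_{n+1}+\frac\beta{16}\mathbb EI_n+\frac\alpha{2\zeta}\mathbb E[F(\theta_n)-F^*]\le\mathbb ED_n+\frac{2\beta\Delta}\zeta+\nu(\mathbb ED_n+1). \tag{8}
$$

By induction, $D_{\max}=\max_{n\le T}\mathbb ED_n$ is finite. Since $\zeta\ge\Delta$, (5) gives $T\le2\zeta\bar D/(\beta\Delta)$. Summing (8), for every $j\le T$,

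$$
\mathbb ED_j+\sum_{n<j}\Big(\frac\beta{16}\mathbb EI_n+\frac\alpha{2\zeta}\mathbb E[F(\theta_n)-F^*]\Big)\le5\bar D+\frac{D_{\max}}2.
$$

All terms on the left are nonnegative. Hence $D_{\max}\le10\bar D$, and the right side is at most $10\bar D$. Taking $j=T$ and using the convexity of $F$,

$$
\mathbb E\sum_{n<T}I_n\le\frac{160\bar D}\beta,\qquad \mathbb E[F(\hat\theta)-F^*]\le\frac{20\zeta\bar D}{\alpha T}\le\frac{20\beta\Delta}\alpha=\frac\varepsilon{10}.
$$

By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/10$. BWN uses at most $1+\sum_nI_n$ uploads, and this exceeds $1+1600\bar D/\beta$ with probability at most $1/10$. Cutting it off there leaves a success probability of at least $4/5$. BC uses exactly $T$ uploads.

Finally, (1) and (5) give

$$
\bar D\le C\min\{d,G^2R^2/\Delta^2\}(1+\ln Q),\qquad \zeta/\Delta\le\sqrt2\,Q.
$$

Therefore $\bar D/\beta\le CN_0(1+\ln Q)$ and $T\le CQN_0(1+\ln Q)$. A BWN message has $\lceil d\log_2(6T)\rceil+\lceil\log_2T\rceil$ bits. This is at most $Cd\ln(GR/\varepsilon)$, because $T\le CQ^2N_0=CG^2R^2/\varepsilon^2$. $\blacksquare$

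## Appendix B: Proof of Theorem 2

Fix $k\le d$, $0<p\le1/4$ and $0<\gamma\le1$. Split the devices into $2k$ equal groups with public labels $(i,s)\in[k]\times\{\pm1\}$. Draw $z$ uniformly from $\{\pm1\}^k$. Given $z$, a device $m$ with label $(i,s)$ independently receives a bit $X_m$ with

$$
\Pr\{X_m=1\mid z\}=p(1+\gamma sz_i).
$$

Its loss will be determined by its label and its bit. Let $\mathrm{err}$ be the fraction of $i\in[k]$ with $z_i\hat\theta_i\le0$.

**Lemma 2.** *If a policy with at most $N$ uploads has $\mathbb E[\mathrm{err}]\le3/8$, then $N\ge k/(128\gamma^2)$. If it is update oblivious, then $N\ge k/(256p\gamma^2)$.*

*Proof.* Consider an observer who knows $W$ and simulates the policy by revealing bits one at a time. In each upload, the observer can compute the score of every pair $(m,x)\in[M]\times\{0,1\}$. It scans these pairs in decreasing order of score, breaking ties by index. At $(m,x)$, it reveals $X_m$ if that bit is still unknown, and it stops if $X_m=x$. The device at which it stops is the winner, and its message is then determined.

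Given the revealed bits, the signs $z_i$ remain independent, since the likelihood factorizes. Let $u_i$ be the posterior mean of $z_i$. A new bit with label $(i,s)$ equals one with conditional probability

$$
\pi=p(1+\gamma su_i)\le2p\le1/2.
$$

Revealing it changes only $u_i$. Because the bit is binary, the conditional variance of this martingale increment is

$$
\frac{\mathrm{Cov}(z_i,X_m)^2}{\mathrm{Var}(X_m)}=\frac{p^2\gamma^2(1-u_i^2)^2}{\pi(1-\pi)}\le8\gamma^2\pi.
$$

Here we used $1-u_i^2\le2(1-|u_i|)\le2(1+\gamma su_i)$. If $\pi=0$, the increment is zero. At the end of the simulation, therefore,

$$
\mathbb E\sum_iu_i^2\le8\gamma^2\,\mathbb E\sum_{\text{reveals}}\pi. \tag{9}
$$

Each reveal ends its scan with conditional probability $\pi$ or $1-\pi$, and both are at least $\pi$. There are at most $N$ scans, so $\mathbb E\sum\pi\le N$. For an update oblivious policy, only the winner's bit needs to be revealed, so $\sum\pi\le2pN$.

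On the other hand, coordinate $i$ is wrong with conditional probability at least $(1-|u_i|)/2$. Thus $\mathbb E[\mathrm{err}]\le3/8$ implies $\mathbb E\sum_i|u_i|\ge k/4$. By Cauchy–Schwarz, $\mathbb E\sum_iu_i^2\ge k/16$. Both claims now follow from (9). $\blacksquare$

To apply the lemma, set

$$
b=\max\{20\varepsilon,\Gamma/4\}\le\frac{GR}4,\qquad k=\min\Big\{d,\Big\lfloor\Big(\frac{GR}{4b}\Big)^2\Big\rfloor\Big\},
$$

$$
r=\frac R{\sqrt k},\qquad p=\frac b{Gr}\le\frac14,\qquad \gamma=\frac{20\varepsilon}b\le1.
$$

A device with label $(i,s)$ has loss $F_m(\theta)=X_mG|\theta_i-sr|$, so $F_m^*=0$. Let $f_{i,s}$ be the fraction of all devices that have label $(i,s)$ and bit one. As $M\to\infty$, in probability,

$$
f_{i,s}\to\frac{p(1+\gamma sz_i)}{2k}. \tag{10}
$$

For large $M$, the following hold with probability at least $0.99$.

- We have $f_{i,z_i}-f_{i,-z_i}\ge p\gamma/(2k)$ for every $i$. Hence $(rz,0)$ is a minimizer, and its norm is $R$.
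- The data bias $2Gr\sum_if_{i,-z_i}$ is at most $\Gamma$. It is exactly zero if $\gamma=1$, and otherwise tends to $b(1-\gamma)<\Gamma$.

On this event, Assumptions 1–3 hold, and each wrong coordinate adds at least $Grp\gamma/(2k)=10\varepsilon/k$ to the loss. Thus

$$
F(\hat\theta)-F^*\ge10\varepsilon\cdot\mathrm{err}. \tag{11}
$$

An $\varepsilon$-accurate policy consequently has $\mathbb E[\mathrm{err}]\le0.1+0.25+0.01<3/8$. Since $b$ is of order $\Delta$, we have $k/\gamma^2\ge cN_0$ and $1/p\ge cQ$. Lemma 2 proves the first two bounds.

For a deterministic policy, let each device have one of the two losses $G|\theta_1-R|$ and $G|\theta_1+R|$. In each upload, an adversary takes the highest ranked pair of a device and a loss that is consistent with its earlier assignments. It assigns that loss to that device. This device wins however the remaining losses are assigned, and at most one new assignment is made per upload.

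Suppose $N\le M\Gamma/(4GR)\le M/4$. Give all unassigned devices the first loss, or give them all the second. Both instances satisfy the assumptions, since their data bias is at most $2GRN/M\le\Gamma$. They produce the same history and the same output. On one of them, that output has error at least $GR(1-2N/M)\ge GR/2>\varepsilon$. $\blacksquare$

## Appendix C: Proof of Theorem 3

The event that a device wins couples the data of all devices. The next lemma removes this coupling at a small cost in entropy.

**Lemma 3.** *Fix $z\in\mathbb R^d$. Suppose the loss of device $m$ is determined by $a_m=z+\xi_m$, where the $\xi_m$ are independent $\mathcal N(0,I)$ vectors. If the PS computes $\hat x$ with $\|\hat x\|\le1$ using at most $B$ uplink bits, then*

$$
\mathbb E\Big\langle\hat x,\sum_m\xi_m\Big\rangle\le\sqrt{14B\ln(M+1)}.
$$

*Proof.* Fix $W$. Give each device an independent uniform variable $U_m$. We construct a discrete variable $\Pi$ that determines the history, such that the pairs $(\xi_m,U_m)$ are independent given $\Pi$.

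Suppose these pairs are conditionally independent at the start of an upload. Order the devices lexicographically by the keys $(\text{score},-m,U_m)$. The largest key belongs to the winner. The keys have no atoms, so there is a threshold such that, with conditional probability exactly $1/2$, no key exceeds it.

Reveal the two smallest indices whose keys exceed the threshold, or all such indices if there are fewer than two. There are at most $(M+1)^2$ outcomes. Each outcome is a product event, so conditional independence is preserved.

Let $q_m$ be the conditional probability that key $m$ exceeds the threshold. Since $\prod_m(1-q_m)=1/2$, exactly one key exceeds it with probability

$$
\frac12\sum_m\frac{q_m}{1-q_m}\ge\frac12\sum_m\ln\frac1{1-q_m}=\frac{\ln2}2>\frac13.
$$

In that case the winner is known. Otherwise, repeat with the new conditional distribution. The expected number of attempts is at most three. Finally, reveal the winner's message. This also preserves conditional independence.

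Let $\Pi$ record all these outcomes. There are at most $B$ uploads, so its entropy in nats satisfies

$$
H(\Pi)\le B\ln2+6B\ln(M+1)\le7B\ln(M+1).
$$

Put $\bar\xi_m=\mathbb E[\xi_m\mid\Pi]$. For $m\ne j$, conditional independence gives $\mathbb E\langle\bar\xi_m,\bar\xi_j\rangle=\mathbb E\langle\xi_m,\xi_j\rangle=0$.

For a standard Gaussian vector $\xi$ and an event $\mathcal A$, applying (F3) to linear functions gives $\|\mathbb E[\xi\mid\mathcal A]\|^2\le2\ln(1/\Pr\mathcal A)$. Using this for the stacked vector $(\xi_1,\dots,\xi_M)$, we get

$$
\mathbb E\Big\|\sum_m\bar\xi_m\Big\|^2=\mathbb E\sum_m\|\bar\xi_m\|^2\le2H(\Pi).
$$

Since $\Pi$ determines $\hat x$, Cauchy–Schwarz completes the proof. $\blacksquare$

If $d$ is below an absolute constant, Theorem 3 follows from $B^*\ge N^*$ and Theorem 2. We therefore assume that $d$ is large. Set

$$
M=\lceil N_0\rceil+2,\qquad \ell=C\sqrt{\ln M},\qquad \lambda=600\ell\sqrt{\frac d{N_0}}=600\ell\varepsilon\max\Big\{\frac1\Delta,\frac{\sqrt d}{GR}\Big\}.
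$$

Draw $z\sim\mathcal N(0,\lambda^2I/d)$, and let $a_m=z+\xi_m$ as in Lemma 3. Write $u=z/\|z\|$ and $\bar a=\frac1M\sum_ma_m$. Let $\mathcal E$ be the event that

$$
0.9\lambda\le\|z\|\le1.1\lambda,\qquad \|\bar a-z\|\le\lambda/20,
$$

$$
|\langle\xi_m,u\rangle|\le\ell,\qquad \|\xi_m\|\le\ell\sqrt d\qquad\text{for all }m.
$$

For large enough constants, $\Pr\mathcal E\ge0.99$. The first two conditions follow from Chebyshev's inequality, using $\mathbb E\|\bar a-z\|^2=d/M$ for the second. The others follow from Gaussian tail bounds and a union bound.

Define

$$
F_m(\theta)=\frac{20\varepsilon}\lambda\Big(b-\frac{\langle a_m,\theta\rangle}R\Big)_++\frac G2\big(\|\theta\|-R\big)_+,
$$

where $b$ is chosen below. On $\mathcal E$, the first term has Lipschitz constant at most $22\varepsilon/R+G/30\le G/2$. Hence $F_m$ is $G$-Lipschitz, and projection onto the ball of radius $R$ does not increase it. Assumptions 1 and 2 follow.

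Let $\hat x$ be the projection of $\hat\theta/R$ onto the unit ball. On $\mathcal E$,

$$
F(\hat\theta)\ge\frac{20\varepsilon}\lambda\big(b-\langle\bar a,\hat x\rangle\big). \tag{12}
$$

There are two cases, in which the claims are made on $\mathcal E$.

- **If $\Gamma<50\varepsilon$**, take $b=0.8\lambda$. Here $\lambda\ge10\ell$, so $\langle a_m,u\rangle\ge b$ for all $m$. Every loss vanishes at $Ru$, and the data bias is zero. By (12), an error of at most $\varepsilon$ implies $\langle\bar a,\hat x\rangle\ge0.75\lambda$.
- **If $\Gamma\ge50\varepsilon$**, take $b=1.1\lambda+\ell$. The losses are nonnegative, so the data bias is at most $F(0)\le22\varepsilon+\Delta/30\le\Gamma$. Also $\langle a_m,u\rangle\le b$ for all $m$, so $F(Ru)=(20\varepsilon/\lambda)(b-\langle\bar a,u\rangle)$. By (12), an error of at most $\varepsilon$ implies $\langle\bar a,\hat x\rangle\ge\langle\bar a,u\rangle-\lambda/20\ge0.8\lambda$.

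For an $\varepsilon$-accurate policy, it follows that, with probability at least $0.74$, both $\mathcal E$ and $\langle z,\hat x\rangle\ge0.7\lambda$ hold. On the rest of $\mathcal E$, we have $\langle z,\hat x\rangle\ge-1.1\lambda$. The complement of $\mathcal E$ contributes at least $-0.1\lambda$ to the expectation, by Cauchy–Schwarz. Therefore

$$
\mathbb E\langle z,\hat x\rangle\ge(0.74\cdot0.7-0.26\cdot1.1-0.1)\lambda\ge\lambda/10.
$$

The function $f(z)=\mathbb E[\hat x\mid z]$ is smooth, and differentiating the Gaussian density gives $\operatorname{div}f(z)=\mathbb E[\langle\hat x,\sum_m\xi_m\rangle\mid z]$. Gaussian integration by parts and Lemma 3 now yield

$$
\frac\lambda{10}\le\mathbb E\langle z,f(z)\rangle=\frac{\lambda^2}d\,\mathbb E\operatorname{div}f(z)\le\frac{\lambda^2}d\sqrt{14B\ln(M+1)}.
$$

Thus

$$
B\ge\frac{d^2}{1400\lambda^2\ln(M+1)}\ge\frac{c\,dN_0}{\ln^2(N_0+2)}.\qquad\blacksquare
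$$

## Appendix D: Proof of Corollary 1

For the upper bound, device $m$ replaces its loss by

$$
\tilde F_m(\theta)=\inf_y\{F_m(y)+G\|\theta-y\|\}.
$$

This function is convex and $G$-Lipschitz, has infimum $F_m^*$, and agrees with $F_m$ on the ball of radius $2R$. The average $\tilde F$ therefore has the same minimizer and the same data bias.

Outside that ball, $\tilde F\ge F^*+\mu R^2/2>F^*+\varepsilon$, by strong convexity inside the ball and convexity along rays from $\theta^*$. Hence every $\varepsilon$-minimizer of $\tilde F$ is one of $F$, and Theorem 1 applies.

For the lower bounds, use the labels and bits of Appendix B with

$$
k=d,\qquad r^2=\frac{400\varepsilon}{\mu d},\qquad p=\frac\Gamma{4Lr^2},\qquad \gamma=\frac{800\varepsilon}\Gamma.
$$

The hypotheses give $p\le1/4$, $\gamma\le1$, $r\sqrt d\le R$ and $L\ge2\mu$. A device with label $(i,s)$ has loss

$$
F_m(\theta)=X_m\psi(s\theta_i)+\frac\mu2\|\theta\|^2,\qquad
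\psi(x)=\begin{cases}Lr(2r-x),&x\le r,\\[2pt] \frac L4(3r-x)_+^2,&x>r.\end{cases}
$$

These losses are nonnegative, $L$-smooth and $\mu$-strongly convex. On the ball of radius $2R$, their gradients have norm at most $Lr+2\mu R\le G$.

By (10), as $M\to\infty$, we have $F(0)\to2Lr^2p=\Gamma/2$ and

$$
\theta_i^*\to\frac{Lrp\gamma}{d\mu}z_i=\frac r2z_i.
$$

For large $M$, with probability at least $0.99$, the data bias is therefore at most $\Gamma$, and $r/3\le z_i\theta_i^*\le r$ for all $i$. In particular, $\|\theta^*\|\le R$. By strong convexity, each wrong coordinate costs at least $\mu r^2/18\ge10\varepsilon/d$, so (11) holds. Lemma 2 then gives

$$
N^*\ge\frac d{128\gamma^2}\ge c\,\frac{d\Gamma^2}{\varepsilon^2},\qquad N^*_{\rm obl}\ge\frac d{256p\gamma^2}\ge c\,\frac{L\Gamma}{\mu\varepsilon}.\qquad\blacksquare
$$
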